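# The Price of Finite History in LQR with Domain Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies trained with domain randomization (DR) are often nonlinear functions of the last $H$ states. We determine how well the best such policy can perform on the linear quadratic regulator (LQR). The randomization distribution may be any distribution on a compact set of controllable systems in which one fixed actuator never vanishes. No small-heterogeneity condition is needed. The optimal excess cost over an oracle that knows the system is $\mathcal E_H/H$, up to a factor $1\pm\delta$ and an additive $O(1/H)$. Here $\mathcal E_H$ is a weighted conditional entropy of the optimal gain given the optimal closed-loop matrix, both rounded to precision $H^{-1/2}$. For analytic families with a bounded density and a nonconstant gain, the excess cost is therefore either of order $1/H$ or asymptotic to an explicit constant times $(\log H)/H$. Linear policies stay a constant away from the oracle at every history length. The policy that attains the bound uses the plant itself as memory.

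## I. Introduction

Domain randomization trains one policy on a distribution of simulated systems, so that it may also control the real one [2]. In robotics, this policy is often a neural network applied to a stack of recent observations. The stack lets the policy adapt to the system it faces, and its length $H$ is a basic design choice.

Fujinami et al. [1] study this choice for LQR. They prove that policy gradient converges over linear finite impulse response (FIR) policies, provided the systems lie within a distance that shrinks as $H$ grows. They note that this guarantee does not capture the benefit of memory, and they leave nonlinear parameterizations and optimal policy classes open. We address the question underneath these: *what is the least DR cost attainable by any function of the last $H$ states?*

### A. Related Work

*a) Robust Control:* Linear memory enlarges the families that can be stabilized simultaneously [1], [7], but general compact families require nonlinear dynamic feedback [8]. Our stabilizing subroutine adapts classical switching control [9] to a policy with no internal state.

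*b) Dual and Adaptive Control:* Closed-loop data need not reveal the optimal gain [10]. With unlimited memory, this phenomenon separates $\sqrt T$ regret from logarithmic regret [11]–[14]. For unknown $(A,B)$, restarting a regret-optimal algorithm every $H$ steps suggests an excess cost of order $H^{-1/2}$. We show that the optimum is much smaller. Our lower bound uses the familiar reduction from control to estimation [11], [13], [15], with an information count in the style of Rissanen [16].

*c) Domain Randomization:* Optimization of the DR objective over linear policies is analyzed in [1], [3], [4]. The closest performance results we know are [5], [6]. They bound the sim-to-real gap of policies that see the entire history, in terms of the episode length. We instead limit the history and study the long-run cost.

*d) External Memory and Communication:* Storing information in actions or in the environment is an old idea [17], [18], revisited in [19]. Communication through a *known* LQG plant is studied in [20], [21]. Our construction also borrows capacity per unit cost [22], coding with side information [23], confirmation by feedback [24], [25], and content-defined markers [26]. In our setting the channel is unknown, the message describes that channel, and one function with no clock must both write and read it.

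### B. Contribution

- We characterize the optimal excess cost over all policies of order $H$, for every randomization distribution, by a conditional entropy (Theorem 1).
- For analytic families, we show that an integer $r$ decides between the rates $1/H$ and $(\log H)/H$, and we find the exact constant in the second case (Theorem 2).
- We give a deterministic, time-invariant policy that attains these bounds. It stabilizes the whole family in mean square, even when no linear policy can (Algorithm 1).

## II. Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
with i.i.d. $w_t\sim\mathcal N(0,I)$ and $x_t=0$ for $t\le0$. For $\theta=(A,B)$ and $Q\succ0$, the cost of a policy $\pi$ is
$$J(\pi,\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top u_t\big).$$
For stabilizable $\theta$, let $P$ be the stabilizing solution of the Riccati equation, and put
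$$\Psi=I+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA,\qquad L=A+BK.$$
These are real analytic in $\theta$, by the implicit function theorem. An oracle that knows $\theta$ plays $u_t=Kx_t$ and pays $\operatorname{tr}P$.

Let $\Pi_H$ be the class of all Borel policies
$$u_t=\pi(\xi_t),\qquad \xi_t=(x_t,\dots,x_{t-H+1}).$$
We call $\xi_t$ the *window*. The FIR policies of [1] are the linear members of $\Pi_H$. For a random system $\Theta$, define
$$\Delta(\pi,\theta)=J(\pi,\theta)-\operatorname{tr}P(\theta),\qquad \Delta_H=\inf_{\pi\in\Pi_H}\mathbb E\,\Delta(\pi,\Theta).$$
The optimal DR cost over $\Pi_H$ is thus $\mathbb E\operatorname{tr}P(\Theta)+\Delta_H$.

**Example 1 (Linear memory does not close the gap).** Under $u_t=\sum_{h<H}K_hx_{t-h}$, the error $u_t-K(\theta)x_t$ contains the independent term $(K_0-K(\theta))w_{t-1}$. By Lemma 1 below, every FIR policy of every order satisfies
$$\mathbb E\,\Delta(\pi,\Theta)\ge\mathbb E\|K(\Theta)-\mathbb EK(\Theta)\|_F^2 .$$
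Its cost may even be infinite. Take scalar systems with $a$ uniform on $[1,2]$ and $b$ independent and uniform on $[-2,-1]\cup[1,2]$. The closed-loop characteristic polynomial takes the value $1-a-b\sum_hK_h$ at $1$. For at least one sign of $b$ this is almost surely negative, so there is a root larger than $1$.

## III. The Optimal Excess Cost

**Assumption 1.** $\Theta$ takes values in a compact set $\mathcal S$. Every $(A,B)\in\mathcal S$ is controllable, and the first column of $B$ is nonzero.

The diameter of $\mathcal S$ is unrestricted. Two quantities determine the answer. The first is the least cost of displacing the next state by a unit vector:
$$\kappa(\theta)=\min_{\|Bv\|=1}v^\top\Psi v=\frac1{\lambda_{\max}(B\Psi^{-1}B^\top)}.$$
It is continuous and positive on $\mathcal S$.

For the second, let $[X]_H=H^{-1/2}\lfloor H^{1/2}X\rfloor$, applied entrywise. Using natural logarithms, define
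$$\imath_H(\theta)=-\log\mathbb P\Big([K(\Theta)]_H=[K(\theta)]_H\ \Big|\ [L(\Theta)]_H=[L(\theta)]_H\Big),$$
with $\imath_H(\theta)=\infty$ if the condition has probability zero. Its mean is the conditional Shannon entropy $\operatorname{Ent}([K]_H\mid[L]_H)$. Set
$$\mathcal E_H=2\,\mathbb E\big[\kappa(\Theta)\,\imath_H(\Theta)\big].$$

**Theorem 1 (Price of Finite History).** *Suppose Assumption 1 holds and let $\delta\in(0,1)$. There are $C$ and $H_0$, depending only on $(\mathcal S,Q,\delta)$, such that for every distribution on $\mathcal S$ and every $H\ge H_0$,*
$$(1-\delta)\,\mathcal E_H-C\ \le\ H\Delta_H\ \le\ (1+\delta)\,\mathcal E_H+C.$$
*Moreover, a single $\pi\in\Pi_H$ satisfies, for every $\theta\in\mathcal S$,*
$$H\Delta(\pi,\theta)\le2(1+\delta)\,\kappa(\theta)\min\Big\{\imath_H(\theta),\ \frac{nm}2\log H\Big\}+C.\tag{1}$$

Simulators usually depend analytically on their parameters. By the *rank* of an analytic map on a connected open set, we mean the maximal rank of its Jacobian.

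**Theorem 2 (Analytic Families).** *Suppose Assumption 1 holds and $\Theta=\varphi(\eta)$. Here $\varphi$ is a real analytic map from a connected open $U\subseteq\mathbb R^d$ to the stabilizable pairs, and $\eta$ has a bounded density with compact support in $U$. Regarding $K$ and $L$ as functions on $U$, let*
$$r=\operatorname{rank}(L,K)-\operatorname{rank}(L).$$

*(a) If $r\ge1$, then*
$$\Delta_H=\big(r\,\mathbb E\kappa(\Theta)+o(1)\big)\frac{\log H}{H}.$$

*(b) If $r=0$ and $K$ is not constant, then $0<\liminf H\Delta_H\le\limsup H\Delta_H<\infty$.*

**Remark 1 (Interpretation).** To come within about $1/H$ of the oracle, a policy must know $K$ to precision $H^{-1/2}$. But the states of such a policy look like those of $x_{t+1}=Lx_t+w_t$, which reveal only $L$. The policy must insert the missing information into every window, at a price of $2\kappa$ per nat. The integer $r$ counts the coordinates of $K$ that $L$ leaves undetermined.

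**Remark 2 (Randomized and Time-Varying Policies).** The lower bounds also hold if $\pi$ may depend on $t$ and on an independent random seed. One adds the seed to the observation $Y$ in Lemma 2.

**Remark 3 (Sample Average Objective).** Theorem 1 applies to the empirical distribution of $M$ systems, which is the objective optimized in [1]. In that case $\mathcal E_H\le2\max_{\mathcal S}\kappa\cdot\log M$. If $r\ge1$ and $M=H^{o(1)}$, the sample problem therefore understates $\Delta_H$ by an unbounded factor.

This section proves the lower bounds and deduces Theorem 2. Section IV constructs the policy in (1), and the Appendix analyzes it. Unless stated otherwise, the constants $C,c>0$ and $\rho\in(0,1)$ depend only on $(\mathcal S,Q,\delta)$, and $H$ is sufficiently large. By compactness, $K$ and $L$ are Lipschitz on $\mathcal S$, and $\|X^t\|\le C\rho^t$ for all $X$ in a neighborhood of $L(\mathcal S)$. We write $\mathcal F_t=\sigma(w_0,\dots,w_{t-1})$.

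### A. Excess Cost as Deviation from the Oracle

Let $v_t=u_t-Kx_t$ and $\|v\|_\Psi^2=v^\top\Psi v$. For $\gamma\in[\frac12,1)$, let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. For fixed $\theta$, put $V_\gamma(\theta)=\mathbb E\|v_\tau\|_\Psi^2$. Any nonnegative sequence that vanishes at negative times satisfies
$$\mathbb E\,a_{\tau-k}\le\mathbb E\,a_\tau\quad(k\ge0),\qquad\mathbb E\,a_{\tau+1}\le2\,\mathbb E\,a_\tau.\tag{2}$$

**Lemma 1.** *For every policy and every $\theta\in\mathcal S$,*
$$\limsup_{\gamma\to1}V_\gamma(\theta)\le\Delta(\pi,\theta)\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|v_t\|_\Psi^2,$$
*and $\mathbb E\|x_\tau\|^2\le C(1+V_\gamma(\theta))$.*

*Proof.* In each inequality we may assume that the larger side is finite, so that all second moments are finite. Let $c_t$ be the expected stage cost and $p_t=\mathbb E\,x_t^\top Px_t$. Completing the square gives
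$$c_t+p_{t+1}-p_t=\operatorname{tr}P+\mathbb E\|v_t\|_\Psi^2.$$
Summing over $t<T$ and dropping $p_T\ge0$ proves the upper bound. Averaging over $\tau$ gives
$$V_\gamma+\operatorname{tr}P=\mathbb E\,c_\tau+(\gamma^{-1}-1)\,\mathbb E\,p_\tau\le\big(1+C(1-\gamma)\big)\mathbb E\,c_\tau.$$
The upper Abel limit of a nonnegative sequence is at most its upper Cesàro limit, which proves the lower bound. The last claim follows from $x_{t+1}=Lx_t+Bv_t+w_t$, the stability of $L$, and (2). ∎

### B. The Information in a Window

**Lemma 2 (Information Inequality).** *Consider any distribution on $\mathcal S$ with $\kappa(\Theta)\ge\kappa_0>0$ almost surely. Let $\pi\in\Pi_H$ and $V=\mathbb E\,V_\gamma(\Theta)<\infty$. For every $H'\ge1$,*
$$\operatorname{Ent}\big([K]_{H'}\mid[L]_H\big)\le\frac{(1+\delta)HV}{2\kappa_0}+C\big(1+V+\log(1+H'V)\big).$$

*Proof.* Let $Y=(\tau,\xi_\tau)$ and $\mu_t=Ax_t+Bu_t=Lx_t+Bv_t$. Lemma 1 and (2) give
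$$\mathbb E\|\mu_\tau\|^2\le\mathbb E\|x_{\tau+1}\|^2\le C(1+V).$$
We bound the two terms on the right of
$$\operatorname{Ent}([K]_{H'}\mid[L]_H)\le I(\Theta;Y\mid[L]_H)+\operatorname{Ent}([K]_{H'}\mid Y).$$

*The first term.* For a matrix $X$, define a reference law $\mathsf Q_X$ for $Y$. The time $\tau$ keeps its law, states at nonpositive times are zero, and the remaining states in the window follow $x_{t+1}=Xx_t+w_t$. If $\tau\ge H$, the oldest state is $\mathcal N(0,I)$.

Let $\mathsf P_\theta$ be the true law of $Y$. Condition on the states before the window, and use convexity and the chain rule for relative entropy. This gives
$$2\operatorname{KL}(\mathsf P_\theta\|\mathsf Q_X)\le\mathbb E\big[\|\mu_{\tau-H}\|^2\mathbf 1_{\tau\ge H}\big]+\mathbb E\sum_{t=\max(0,\tau-H+1)}^{\tau-1}\|\mu_t-Xx_t\|^2.$$
For $X=[L(\theta)]_H$, the definition of $\kappa$ yields
$$\|\mu_t-Xx_t\|^2\le(1+\delta)\|v_t\|_\Psi^2/\kappa_0+C\|x_t\|^2/H.$$
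By (2) and Lemma 1,
$$I(\Theta;Y\mid[L]_H)\le\mathbb E\operatorname{KL}(\mathsf P_\Theta\|\mathsf Q_{[L]_H})\le\frac{(1+\delta)HV}{2\kappa_0}+C(1+V).$$

*The second term.* The window $\xi_t$ determines the function $F(x)=\pi(x,x_t,\dots,x_{t-H+2})$. Let $\hat K$ be its orthogonal projection onto the linear maps in $L^2$ of the unit ball. Set $\hat K=0$ if $F$ is not square integrable there.

Given $\theta$ and $\mathcal F_t$, the density of $x_{t+1}$ on the unit ball is at least $c\,e^{-\|\mu_t\|^2}$. Hence
$$\|\hat K-K\|_F^2\le C\int_{\|x\|\le1}\|F(x)-Kx\|^2dx\le Ce^{\|\mu_t\|^2}\,\mathbb E\big[\|v_{t+1}\|_\Psi^2\mid\theta,\mathcal F_t\big].$$
Take $t=\tau$, so that $\hat K$ is a function of $Y$. Jensen's inequality and (2) give
$$\mathbb E\log\big(1+H'\|\hat K-K\|_F^2\big)\le C+\mathbb E\|\mu_\tau\|^2+\log(1+2H'V).$$
The matrix $Z=\sqrt{H'}\,([K]_{H'}-[\hat K]_{H'})$ has integer entries. Comparing its law with the probability mass function proportional to $(1+\|z\|_F^2)^{-nm}$ gives
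$$\operatorname{Ent}([K]_{H'}\mid Y)\le\operatorname{Ent}(Z)\le C+nm\,\mathbb E\log(1+\|Z\|_F^2).$$
Since $\|Z\|_F\le\sqrt{H'}\|\hat K-K\|_F+C$, the lemma follows. ∎

### C. Proof of Theorem 1

The upper bound is the expectation of (1), which is proved in Appendix D.

For the lower bound, let $G\subseteq\mathcal S$ have positive probability. Write $\operatorname{Ent}_G$ for $\operatorname{Ent}([K]_H\mid[L]_H)$ under the distribution conditioned on $G$. Then
$$0\le\mathbb E[\imath_H\mathbf 1_G]-\mathbb P(G)\operatorname{Ent}_G\le1.\tag{3}$$
Indeed, the difference equals
$$\mathbb E\Big[\mathbf 1_G\log\frac{\mathbb P([K]_H\mid[L]_H,G)}{\mathbb P([K]_H\mid[L]_H)}\Big].$$
This is $\mathbb P(G)$ times a conditional relative entropy, so it is nonnegative. It is at most $\mathbb E[-p\log p]\le1$, where $p=\mathbb P(G\mid[L]_H)$.

Fix $\pi\in\Pi_H$ with finite DR cost. By Lemma 1, we can choose $\gamma$ so that
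$$G_0=\{\theta:V_\gamma(\theta)>\Delta(\pi,\theta)+H^{-2}\}\quad\text{satisfies}\quad\mathbb P(G_0)\le1/H.\tag{4}$$
Since $[K]_H$ takes at most $CH^{nm/2}$ values, (3) gives $\mathbb E[\imath_H\mathbf 1_{G_0}]\le C$.

Split $\mathcal S\setminus G_0$ into at most $C$ sets $G$, on each of which $\kappa_G\le\kappa\le(1+\delta)\kappa_G$ for some $\kappa_G$. Ignore null sets, and let $V_G=\mathbb E[V_\gamma\mid G]$. Apply Lemma 2 to the conditioned distribution with $H'=H$. For large $H$, its lower-order terms can be absorbed to give
$$\operatorname{Ent}_G\le\frac{(1+2\delta)HV_G}{2\kappa_G}+C.$$
Multiply by $2(1+\delta)\kappa_G\mathbb P(G)$, use (3), and sum over $G$:
$$\mathcal E_H\le(1+\delta)(1+2\delta)\,H\,\mathbb E\Delta(\pi,\Theta)+C.$$
Renaming $\delta$ completes the proof. ∎

### D. Proof of Theorem 2

The following lemma is proved in Appendix E.

**Lemma 3 (Entropy of Analytic Maps).** *Let $F$ be analytic on $U$ with rank $k$. Let $\eta$ have a density at most $\bar p$, supported in a compact $X\subset U$. There is $C=C(F,X,\bar p)$ such that for all $H,M\ge1$:*

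*(a) $\big|\operatorname{Ent}([F(\eta)]_H)-\frac k2\log H\big|\le C$;*

*(b) if $k\ge1$, then $\operatorname{Ent}([F(\eta)]_{MH}\mid[\eta]_H)\ge\frac12\log M-C$.*

In the rest of this proof, constants may depend on $\varphi$ and on the law of $\eta$.

Conditioning on a fixed set $G$ of positive probability keeps the density bounded. Applying Lemma 3(a) to $(L,K)$ and to $L$ gives $\operatorname{Ent}_G=\frac r2\log H+O(1)$. Partition $\mathcal S$ into finitely many sets on which $\kappa$ is nearly constant, and use (3). Refining the partition shows that
$$\mathcal E_H=(r\,\mathbb E\kappa+o(1))\log H.$$
If $r=0$, the same estimate gives $\mathcal E_H=O(1)$. Theorem 1 now proves (a) and the upper bound in (b).

For the lower bound in (b), fix $M$. Suppose that $\mathbb E\Delta(\pi,\Theta)\le1/(MH)$ for some large $H\ge M$ and some $\pi\in\Pi_H$. Condition on the complement of the set $G_0$ in (4). The density of $\eta$ at most doubles, and $V\le3/(MH)$. Lemma 2 with $H'=MH$ gives
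$$\operatorname{Ent}([K]_{MH}\mid[L]_H)\le C,$$
with $C$ independent of $M$.

On the other hand, $[L]_H$ takes boundedly many values once $[\eta]_H$ is known. By Lemma 3(b), the same entropy is at least $\frac12\log M-C$. This is a contradiction for large $M$. ∎

## IV. A Policy That Stores Its Gain in the Plant

The policy maintains a finite description of its gain, called a *label*. It writes the label into the trajectory as a weak signal and reads it back while that signal stays in the window. Shortly before the signal leaves, it writes a new copy. Very rarely, it identifies the system afresh.

There are two obstacles. First, the policy has no clock, and announcing the position of a message would cost a further $\log H$ nats [27]. We let the noise mark the admissible positions. Second, a signal of minimal energy is misread too often. The policy therefore reads each copy and then confirms it, by a procedure that is very reliable and cheap on average.

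Assume $\delta\le1/10$, and set
$$\lambda=\lceil\log H\rceil,\qquad\ell=\lambda^4,\qquad D=\lfloor\delta H\rfloor,\qquad\bar k=\lceil2\log_2\lambda\rceil.$$

### A. Stabilization

The following fallback policy is constructed in Appendix B.

**Lemma 4.** *There is a policy $\pi_0$, of order independent of $H$, with $\|\pi_0(\xi_t)\|\le C\|x_t\|$ and the following property. Let $\theta\in\mathcal S$, and suppose $x_{t+1}=Ax_t+B\pi_0(\xi_t)+\omega_t$ for $t\ge s$. Then, for any earlier states and any disturbances $\omega_t$,*
$$\|x_t\|\le C\rho^{t-s}\|x_s\|+C\sum_{s\le t'<t}\rho^{t-t'}\|\omega_{t'}\|.$$

### B. Labels

By continuity and compactness, $\mathcal S$ splits into finitely many Borel classes with the following property. Each class has a vector $f\in\mathbb R^m$ and a unit vector $g\in\mathbb R^n$ such that
$$g^\top Bf\ge1,\qquad\|f\|_\Psi^2\le(1+\delta)\kappa(\theta)\tag{5}$$
for all $\theta\in\mathcal S$ within a fixed positive distance of the class.

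A *cell* is a nonempty level set of $\theta\mapsto(\text{class},[L]_H,[K]_H)$, and its index $j$ is its *label*. Define
$$q(\theta)=\max\{e^{-\imath_H(\theta)},H^{-nm/2}\}.$$
Write $f_j,g_j,L_j,K_j,q_j$ for the values of $f,g,[L]_H,[K]_H,q$ on cell $j$. A label $j$ is *correct for $\theta$* if its cell lies within distance $2H^{-1/2}$ of $\theta$ and $q_j\ge q(\theta)$.

There are at most $H^C$ labels. Choose codewords $c_j\in\{\pm1\}^\ell$, indexed by $0,\dots,\ell-1$, with
$$|\langle c_j,c_{j'}\rangle|\le\ell/\lambda\qquad(j\ne j').\tag{6}$$
These exist because a random pair violates (6) with probability at most $2e^{-\lambda^2/2}$.

### C. Reading

Every notion in this subsection is a function of the states alone.

The *level* of time $t$ is $z_t=H\cdot\operatorname{frac}(x_t^{(1)})$, where $x_t^{(1)}$ is the first coordinate. A time $s$ is

- a *mark* if $z_s\le4^{\bar k}$;
- a *site* if it is a mark and $[s-2\ell,s)$ contains no mark;
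- a *reset* if $z_s\le H^{-12}$.

**Label of a reset.** Let $N_0=m(n+1)$. Let $\bar u_0,\dots,\bar u_{N_0-1}$ list the standard basis vectors of $\mathbb R^m$, each followed by $n$ zeros. For a reset $s$, compute the least-squares estimate $\hat\theta$ from the $N_0$ transitions starting at $s+\ell$, as if the inputs had been $H\bar u_0,\dots,H\bar u_{N_0-1}$. The label of $s$ maximizes $q_j$ among the cells within $H^{-1/2}$ of $\hat\theta$. Here and below, ties and empty choices are resolved by a fixed rule.

**Label of a site.** For a time $s$, let
$$\hat L_s=\Big(\sum_{t=s-D-1}^{s-2}x_{t+1}x_t^\top\Big)\Big(\sum_{t=s-D-1}^{s-2}x_tx_t^\top\Big)^{\dagger},\qquad e_s(j)=\min\big\{\sqrt H\,\|L_j-\hat L_s\|_F,\ H\big\}.$$
The weights $q_j$ of the labels sharing one value of $L_j$ sum to at most $C$. Summing over the grid of these values gives $\sum_jq_j(1+e_s(j))^{-n^2-1}\le C_1$ for a constant $C_1$. Define thresholds $b_s(j)>0$ by
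$$b_s(j)^2=2\log\frac{C_1(1+e_s(j))^{n^2+1}}{\delta\,q_j}.$$
They satisfy
$$\sum_je^{-b_s(j)^2/2}\le\delta,\qquad b_s(j)\le C\sqrt\lambda.\tag{7}$$
The label of a site $s$ is the $j$ that maximizes $Z_s(j)-b_s(j)$, where
$$Z_s(j)=\ell^{-1/2}\sum_{t=s}^{s+\ell-1}c_j(t-s)\,g_j^\top(x_{t+1}-\hat L_sx_t).$$

**Validity.** Let $\Lambda\ge2$ be a large constant, fixed in Lemma 7. For $1\le k\le\bar k$, *flag $k$* of a site $s$ is *raised* if
$$\|x_{s+\ell+k}\|>h_k:=\Lambda^k(1+z_s).$$
The site is *valid* if an odd number of its flags are raised.

**Records.** A *record* is a reset or a valid site. A time that is both carries its reset label. The *current record* at time $t$ is the latest record $s_0$ with $2\ell\le t-s_0\le H-2D$, if there is one. This record and its label are determined by $\xi_t$.

### D. Writing

Given a record $s_0$, divide the times from $s_0+H-4D$ onward into consecutive *phases* $i=1,\dots,\bar k$, where phase $i$ has length $\lfloor D2^{-i}\rfloor$. All phases end before $s_0+H-3D$. A site $s$ is *active* if it lies in some phase $i$ and $z_s\le4^i$. Thus more sites become eligible as the record approaches the end of the window.

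> **Algorithm 1.** At time $t$, apply the first rule that fits.
>
> 1. If $\|x_t\|>H^2$, use $\pi_0$.
> 2. If $(t-2\ell,t]$ contains a reset, let $s$ be the latest. Play $H\bar u_{t-s-\ell}$ if $0\le t-s-\ell<N_0$, and use $\pi_0$ otherwise.
> 3. If there is no current record, use $\pi_0$.
> 4. Let $j$ be the label of the current record, and play $u_t=K_jx_t+\alpha_tf_j$. Set $\alpha_t=0$ except in the following two cases, where $s$ is the unique site in $(t-2\ell,t]$, if it exists.
>    - *Write.* If $s$ is active and $t<s+\ell$, set $\alpha_t=a_s\ell^{-1/2}c_j(t-s)$, where $a_s=b_s(j)+2+\sqrt{2\log(1/\delta)}$.
>    - *Confirm.* Suppose $t=s+\ell+k-1$ with $1\le k\le\bar k$. The desired parity is odd if $s$ is active and has label $j$, and even otherwise. If the number of raised flags among $1,\dots,k-1$ has the wrong parity, set $\alpha_t=2h_k$.

Confirmation runs at inactive sites too, which prevents noise from forging a record. Algorithm 1 belongs to $\Pi_H$, and $|\alpha_t|\le\lambda^C$ always holds.

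## V. Examples

### A. Randomizing All Entries

Suppose $(A,B)$ has a bounded density on $\mathcal S$. Take $U$ to be the set of all stabilizable pairs, which is star-shaped about zero.

The optimal gain satisfies $K=-B^\top PL$, so $A=(I+BB^\top P)L$. Hence $L$ is invertible whenever $A$ is. In that case the equations
$$P=L^\top PL+Q+K^\top K,\qquad B^\top=-KL^{-1}P^{-1},\qquad A=L-BK$$
recover $\theta$ smoothly from $(L,K)$. The Jacobian of $\theta\mapsto(L,K)$ is therefore invertible there. It follows that $r=nm$ and
$$\Delta_H\sim nm\;\mathbb E\Big[\frac1{\lambda_{\max}(B\Psi^{-1}B^\top)}\Big]\frac{\log H}H.$$
For the scalar family in Example 1, where every FIR policy has infinite cost, the constant is $\mathbb E[P+b^{-2}]$.

If $\mathcal S$ is the closure of its interior, we also obtain the worst-case sim-to-real gap:
$$\inf_{\pi\in\Pi_H}\sup_{\theta\in\mathcal S}\Delta(\pi,\theta)\sim nm\,\max_{\mathcal S}\kappa\cdot\frac{\log H}H.$$
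The upper bound is (1). For the lower bound, randomize over a small ball on which $\kappa$ is nearly maximal.

### B. The Inverted Pendulum

The experiment in [1] draws the mass $\mathsf m$ and length $\mathsf l$ uniformly from $[0.5,5]$, with
$$A=\begin{bmatrix}1&dt\\ \mathsf g\,dt/\mathsf l&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\b\end{bmatrix},\qquad b=\frac{dt}{\mathsf m\mathsf l^2}.$$
Take $U=(0,\infty)^2$. Put $a=\mathsf g\,dt^2/\mathsf l$ and $y=2-z-z^{-1}$, and let $\chi$ be the characteristic polynomial of $L$. The return difference identity for LQR reads
$$\Psi\,\chi(z)\chi(z^{-1})=(1-a)y^2+(2a+\beta b^2)y+(a^2+\beta'b^2),$$
where $\beta=Q_{22}-Q_{12}dt$ and $\beta'=Q_{11}dt^2>0$.

For $a\ne1$, the ratios of the last two coefficients to the first are thus analytic functions of $L$. They are also rational functions of $(a,b^2)$, with Jacobian determinant $2\beta'\neq0$ at the origin. Hence $L$ has rank $2$, and $r=0$. The gain is not constant, since no fixed gain stabilizes as $\mathsf m\to\infty$. By Theorem 2(b), $\Delta_H$ has exact order $1/H$.

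## VI. Discussion

- **Training.** Our lower bounds apply to every architecture on $\xi_t$ and every training method. We do not show that policy gradient attains them. Algorithm 1 is discontinuous, and our constants $C$ and $H_0$ are far from practical.
- **Past inputs.** As in [1], the window contains only states. Exactly recorded inputs would provide noiseless storage, and Lemma 2 would no longer apply.
- **The constant when $r=0$.** Theorem 1 leaves an additive $O(1/H)$ undetermined. We do not know whether $H\Delta_H$ converges in this case.

## VII. Conclusion

Linear memory cannot bring a domain randomized policy to the oracle cost unless the optimal gain is almost surely constant. Nonlinear memory does so at any level of heterogeneity. The cost that remains is the price of carrying, in every window, the part of the optimal gain that the closed loop does not reveal.

## Appendix

### A. Notation and Proof Roadmap

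Fix $\theta\in\mathcal S$. A quantity is *negligible* if it is at most $C_pH^{-p}$ for every $p$, uniformly in $\theta$, the distribution, the time and the conditioning. For example, $\mathbb P(\|w_t\|>\lambda)$ is negligible.

The fractional part of $\mathcal N(\mu,1)$ has density $1+2\sum_{k\ge1}e^{-2\pi^2k^2}\cos2\pi k(\cdot-\mu)$. Hence, under any policy and for $t\ge1$,
$$\text{given }\mathcal F_{t-1},\text{ the density of }z_t\text{ on }[0,H)\text{ lies in }\Big[\frac1{2H},\frac2H\Big].\tag{8}$$

Call a time $\sigma$ a *good start* if

- $s_0=\sigma-2\ell$ is a record whose label is correct for $\theta$;
- there is no reset in $(s_0,\sigma]$;
- $\|x_\sigma\|\le\lambda^2$.

This event belongs to $\mathcal F_\sigma$.

**Roadmap.** Appendix B shows that a reset produces a good start. Appendix C shows that one good start leads to the next, and bounds the cost in between. Appendix D sums these costs. Appendix E proves Lemma 3.

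### B. Stabilization and Identification

*Proof of Lemma 4.* By compactness there are gains $G_1,\dots,G_N$ and an integer $p$ such that each $\theta\in\mathcal S$ has an index $i$ with $\|(A+BG_i)^p\|\le\frac14$. Let $\Gamma-1$ bound all $\|A\|$ and $\|A+BG_i\|$. Assumption 1 provides $f_0$ with $\|Bf_0\|\ge3\Gamma$ on $\mathcal S$.

Call $t$ a *jump* if $\|x_t\|>\Gamma\|x_{t-1}\|$. Let $T=pM$, with $M$ chosen below, and define $\pi_0$ as follows.

- If $(t-T,t]$ contains no jump, play the pulse $\|x_t\|f_0$.
- Otherwise, divide the time since the latest jump into blocks of $p$ steps. Use the gain $G_1$ in the first block. Keep the gain after a block that at least halves the norm of the state. After any other block, move cyclically to the next gain.

This policy has order $T+1$ and satisfies $\|\pi_0(\xi_t)\|\le C\|x_t\|$. Thus $\|x_{t+1}\|\le\Gamma_1\|x_t\|+\|\omega_t\|$, with $\Gamma_1$ independent of $M$.

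Suppose $\|\omega_t\|<\varepsilon\|x_t\|$ throughout an interval, for a small constant $\varepsilon$. Then a pulse always causes a jump, and a gain never does. After at most $T$ steps, the policy therefore repeats a period consisting of one pulse and $M$ blocks.

For small $\varepsilon$, the gain suited to $\theta$ halves the norm in each block, so it is kept once reached. At most $N-1$ blocks per period therefore fail to halve the norm. A period multiplies the norm by at most $(\Gamma_1+1)\Gamma^{pN}2^{N-M}$, which is at most $\frac12$ for large $M$. Hence there is a constant $T_1$ such that the norm halves over any such interval of length $T_1$.

If instead $\|\omega_{t'}\|\ge\varepsilon\|x_{t'}\|$ for some $t'\in[t,t+T_1)$, the one-step growth bound controls $\|x_{t+T_1}\|$ by the disturbances. In both cases,
$$\|x_{t+T_1}\|\le\tfrac12\|x_t\|+C\max_{t\le t'<t+T_1}\|\omega_{t'}\|.$$
Iterating this, and using the one-step bound for the remaining steps, proves the lemma. ∎

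**Lemma 5 (Moments and Resets).** *Under Algorithm 1:*

*(a) $\mathbb E\|x_t\|^4+\mathbb E\|v_t\|_\Psi^4\le CH^8$ for all $t$.*

*(b) Let $s\ge0$ be a reset, with no reset in $(s,s+2\ell]$. Suppose $\|x_s\|\le e^{\lambda^2}$ and $\|w_t\|\le\lambda$ on $[s,s+2\ell)$. Then $s+2\ell$ is a good start.*

*Proof.* (a) By rule 1, $\|u_t-\pi_0(\xi_t)\|\le CH^2$ at all times. Apply Lemma 4 with $\omega_t=w_t+B(u_t-\pi_0(\xi_t))$.

(b) Lemma 4 gives $\|x_{s+\ell}\|\le C\lambda$. Let $\bar x_t$ be the noiseless response to $\bar u$ from the origin. We claim that the vectors $(\bar x_t,\bar u_t)$, $0\le t<N_0$, span $\mathbb R^{n+m}$.

Suppose $(a,b)$ annihilates them, and let $B_i$ be the $i$th column of $B$. The first $n+1$ steps give $b_1=0$ and $a^\top A^kB_1=0$ for $k<n$. By Cayley–Hamilton this holds for all $k$, so the first pulse contributes nothing to the later equations. Repeating the argument for each column gives $b=0$ and $a^\top A^kB=0$ for all $k$. Controllability gives $a=0$.

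By compactness, the matrix of these vectors has smallest singular value at least $c$. During probing, the actual regressors are $H(\bar x_t,\bar u_t)+O(\lambda)$, so rule 1 does not intervene. Therefore $\|\hat\theta-\theta\|_F\le C\lambda/H\le H^{-1/2}$. The cell of $\theta$ is then among the candidates, so the chosen label is correct. Finally, Lemma 4 applied to the remaining $\ell-N_0$ steps gives $\|x_{s+2\ell}\|\le C\lambda\le\lambda^2$. ∎

### C. One Cycle

Fix a good start $\sigma$, with record $s_0$ and label $j$. The *ideal trajectory* agrees with the actual one through time $\sigma$ and uses the same noise. From time $\sigma$ on, it always applies rule 4 with record $s_0$ and label $j$, and it ignores resets. Throughout this section, all quantities refer to the ideal trajectory, and all probabilities are conditional on $\mathcal F_\sigma$.

With $\tilde L=A+BK_j$, the dynamics are
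$$x_{t+1}=\tilde Lx_t+\alpha_tBf_j+w_t.$$
Since $j$ is correct, (5) holds for $(f_j,g_j)$, and
$$\|K_j-K\|+\|L_j-\tilde L\|\le CH^{-1/2},\qquad\|\tilde L^t\|\le C\rho^t.\tag{9}$$
Since $s_0$ is a mark, there is no site in $(s_0,\sigma]$.

**Lemma 6 (States and Closed-Loop Estimates).** *Except with negligible probability, $\|w_t\|\le\lambda$ and $\|x_t\|\le\lambda^C$ on $[\sigma,\sigma+H]$, and $e_s(j)\le H^{1/4}$ for every time $s$ in a phase. Moreover, $\mathbb E\,e_s(j)^2\le C$ for each such $s$, and $\sum_{t=\sigma}^{\sigma+H}\mathbb E\|x_t\|^2\le CH$.*

*Proof.* The pathwise state bound follows from the noise bound, (9) and $|\alpha_t|\le\lambda^C$.

By (8), the number of marks in $(\sigma,\sigma+H]$ is stochastically dominated by a binomial variable with mean $2\cdot4^{\bar k}\le C\lambda^4$. Each mark accounts for at most $2\ell$ nonzero values of $\alpha_t$. Hence $\mathbb E\sum_t\alpha_t^2\le\lambda^C$, which with (9) proves the last claim. It also follows that $\sum_t|\alpha_t|\le H^{1/8}\lambda^C$ except with negligible probability.

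Fix $s$ in a phase. The following sums run over $s-D-1\le t\le s-2$, a range that lies after $\sigma$. With $\mu_t=x_{t+1}-w_t$, consider
$$W=\sum w_tx_t^\top,\qquad\sum w_{t-1}\mu_{t-1}^\top,\qquad\sum(w_{t-1}w_{t-1}^\top-I).$$
Truncate the noise at norm $\lambda$ and the predictable factors at norm $\lambda^C$. This changes the sums with negligible probability, and their conditional means by a negligible amount. Azuma's inequality then bounds all three norms by $H^{5/8}$, except with negligible probability.

On that event, expanding $x_t=\mu_{t-1}+w_{t-1}$ gives $\sum x_tx_t^\top\succeq\frac D2I$, and
$$\hat L_s-\tilde L=\Big(W+\sum\alpha_tBf_jx_t^\top\Big)\Big(\sum x_tx_t^\top\Big)^{-1}.$$
With (9), this gives $e_s(j)\le C+CH^{-1/2}\|W\|_F\le H^{1/4}$. Finally, $\mathbb E\|W\|_F^2=n\sum\mathbb E\|x_t\|^2\le CH$, and $e_s(j)\le H$ on the exceptional event. Hence $\mathbb E\,e_s(j)^2\le C$. ∎

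Call a site $s>\sigma$ *regular* if $\|x_s\|\le H^{1/8}$ and, in case $s$ is active, $e_s(j)\le H^{1/4}$. This is an $\mathcal F_s$-event. By Lemma 6, all sites up to $\sigma+H$ are regular except with negligible probability.

**Lemma 7 (One Site).** *If $\Lambda$ is large enough, the following hold at a regular site $s$, conditionally on $\mathcal F_s$.*

*(a) If $s$ is active, its label is $j$ with probability at least $1-3\delta$.*

*(b) Except with negligible probability, $s$ is valid if and only if it is active and has label $j$.*

*(c) The signal energy satisfies*
$$\mathbb E\sum_{t=s}^{s+2\ell-1}\alpha_t^2\le\frac C{(1+z_s)^2}+\mathbf 1_{\{s\text{ active}\}}\big(a_s^2+C(1+z_s)^2\big).$$

*Proof.* (a) For each label $j'$,
$$Z_s(j')=N_{j'}+a_s\frac{\langle c_{j'},c_j\rangle}{\ell}\,g_{j'}^\top Bf_j+R_{j'},$$
where $N_{j'}$ is standard normal and $R_{j'}$ collects the terms $(\tilde L-\hat L_s)x_t$.

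By regularity and (9), $\|\tilde L-\hat L_s\|\le CH^{-1/4}$. Except with negligible probability, $\|x_t\|\le CH^{1/8}$ while the codeword is written. Then every $|R_{j'}|$ is at most $C\sqrt\ell\,H^{-1/8}\le\frac12$.

For $j'=j$, the middle term is at least $a_s$ by (5). For $j'\ne j$, it is at most $C/\sqrt\lambda\le\frac12$ by (6) and (7).

By (7) and the Gaussian tail bound, with probability at least $1-2\delta$ we have $N_{j'}\le b_s(j')$ for all $j'$, and also $N_j\ge-\sqrt{2\log(1/\delta)}$. Then $Z_s(j)-b_s(j)\ge\frac32$, while $Z_s(j')-b_s(j')\le1$ for every $j'\ne j$.

(b) Let $y_k$ be $x_{s+\ell+k}$ minus the linear response to this site's confirmation inputs. Given $\mathcal F_s$, the vector $y_k$ is Gaussian. Its covariance is bounded by $C$. So is its mean, because $\rho^\ell\|x_s\|\le1$ and $a_s\ell^{-1/2}\le1$.

The confirmation inputs for flags before $k$ contribute at most $Ch_k/(\Lambda-1)$ to $x_{s+\ell+k}$. Choose $\Lambda$ so that this is at most $h_k/2$. The input for flag $k$, if applied, contributes a vector of norm at least $2h_k$ by (5).

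On the event $\|y_k\|<h_k/2$, flag $k$ is therefore raised exactly when its input is applied. The parity is then the desired one, whatever it was before. Hence
$$\mathbb P(\text{wrong parity after flag }k\mid\mathcal F_s)\le Ce^{-ch_k^2}.\tag{10}$$
Since $h_{\bar k}\ge\lambda^2$, this is negligible for $k=\bar k$.

(c) The codeword has energy $a_s^2$, and the first confirmation input has energy $4h_1^2$. Both occur only at active sites. By (10), the later inputs have expected energy at most
$$C\sum_kh_{k+1}^2e^{-ch_k^2}\le C\sum_kh_k^{-2}\le C(1+z_s)^{-2}.\qquad∎$$

Let $s'$ be the first valid site after $\sigma$. The *cycle* from $\sigma$ ends at
$$\sigma'=\min\{s'+2\ell,\ s_0+H-2D\}.$$
Validity is decided after $\ell+\bar k<2\ell$ steps, so $\{\sigma'>t\}\in\mathcal F_{t-1}$ for $t>\sigma$. The cycle *succeeds* if

- $\sigma'=s'+2\ell$, and $s'$ is active with label $j$;
- $\|x_t\|\le H^2$ on $[\sigma,\sigma']$, and $\|x_{\sigma'}\|\le\lambda^2$.

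Success implies $\sigma'-\sigma\ge H-4D$.

**Lemma 8 (Cost of a Cycle).** *The cycle succeeds except with negligible probability, and*
$$\mathbb E\sum_{t=\sigma}^{\sigma'-1}\|v_t\|_\Psi^2\le\beta_H:=\frac{2(1+\delta)^3}{1-4\delta}\,\kappa(\theta)\log\frac1{q(\theta)}+C.$$

*Proof.* *Step 1: late phases are rarely reached.* Let $t_i$ be the first time of phase $i$, and let $t_{\bar k+1}$ be the time just after the last phase. Put $p_i=\mathbb P(\sigma'>t_i)$. Let $E_t\in\mathcal F_{t-1}$ be the event that $\sigma'>t$ and all sites in $(\sigma,t)$ are regular.

Consider a block $[t,t+5\ell)$ inside phase $i$. Suppose the first mark at or after $t$ falls in $[t+2\ell,t+3\ell)$ and has level at most $4^i$. By (8), given $\mathcal F_{t-1}$, this has probability at least
$$\ell\Big(1-\frac{2\cdot4^{\bar k}}H\Big)^{3\ell}\frac{4^i}{2H}\ge\frac{\ell4^i}{4H}.$$
Such a mark is an active site. Either it is irregular, or by Lemma 7 it is valid with probability at least $1-4\delta\ge\frac12$. Both irregularity and validity exclude $E_{t+5\ell}$. Therefore
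$$\mathbb P(E_{t+5\ell})\le\Big(1-\frac{\ell4^i}{8H}\Big)\mathbb P(E_t).$$
Phase $i$ contains at least $D2^{-i}/(10\ell)$ consecutive blocks. With Lemma 6, we obtain
$$p_{i+1}\le e^{-c2^i}+\text{negligible}.\tag{11}$$

*Step 2: success.* Since $2^{\bar k}\ge\lambda^2$, the probability $p_{\bar k+1}$ is negligible. Outside negligible events, we therefore have $\sigma'=s'+2\ell$, and Lemma 7(b) shows that $s'$ is active with label $j$. Lemma 6 bounds the states by $\lambda^C$. No signal is applied in the last $\ell-\bar k$ steps, so $\|x_{\sigma'}\|\le C\lambda\le\lambda^2$.

*Step 3: signal energy.* Irregular sites contribute negligibly, because $|\alpha_t|\le\lambda^C$. For the regular sites before $\sigma'$, sum Lemma 7(c), using
$$a_s^2\le2(1+\delta)\log(1/q_j)+C(1+e_s(j)).$$
There are three kinds of terms.

First, by (8), the terms $C(1+z_s)^{-2}$ have total expectation at most $C\int_0^\infty(1+z)^{-2}dz\le C$.

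Second, the term $2(1+\delta)\log(1/q_j)$ is paid once for each regular active site before $\sigma'$. Each such site is valid with conditional probability at least $1-4\delta$, and at most one site in $(\sigma,\sigma')$ is valid. Their expected number is thus at most $(1-4\delta)^{-1}$.

Third, the remaining terms at an active site in phase $i$ are at most $C(16^i+e_s(j))$. Both $e_s(j)$ and $\{\sigma'>s\}$ are $\mathcal F_{s-1}$-measurable. Given $\mathcal F_{s-1}$, the time $s$ is an active site with probability at most $2\cdot4^i/H$. By Cauchy–Schwarz, Lemma 6 and (11), these terms total at most
$$C\sum_{i\le\bar k}D2^{-i}\cdot\frac{4^i}H\cdot16^i\sqrt{p_i}\le C\sum_{i\le\bar k}32^i\sqrt{p_i}\le C.$$

Altogether,
$$\mathbb E\sum_{t=\sigma}^{\sigma'-1}\alpha_t^2\le\frac{2(1+\delta)}{1-4\delta}\log\frac1{q_j}+C.$$

*Step 4: control cost.* We have $v_t=(K_j-K)x_t+\alpha_tf_j$. By (5) and (9),
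$$\|v_t\|_\Psi^2\le(1+\delta)^2\kappa(\theta)\alpha_t^2+C\|x_t\|^2/H.$$
Step 3, Lemma 6 and $q_j\ge q(\theta)$ complete the proof. ∎

### D. Proof of (1)

We return to the actual trajectory.

*Agreement with the ideal trajectory.* Suppose the cycle from a good start $\sigma$ succeeds. Let $\sigma\le t<\sigma'$, with no reset in $(\sigma,t]$. By induction on time, rules 1–3 do not apply on $[\sigma,t]$, and the current record remains $s_0$. Hence the actual and ideal inputs agree through time $t$. We call such a time $t$ *covered*. If there is no reset in $(\sigma,\sigma']$, then $\sigma'$ is the next good start.

*Covered times.* Let $N_T$ be the number of good starts in $[0,T)$. Condition on $\mathcal F_\sigma$ for each $\sigma<T$ and apply Lemma 8:
$$\sum_{t<T}\mathbb E\big[\|v_t\|_\Psi^2\mathbf 1_{\{t\text{ covered}\}}\big]\le\beta_H\,\mathbb EN_T.$$
The good starts whose cycle succeeds, and which have no reset in $(\sigma,\sigma+H]$, are at least $H-4D$ apart. By (8) and Lemma 8, a given time is a good start of any other kind with probability at most $3H^{-12}$. Hence
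$$\mathbb EN_T\le1+\frac T{H-4D}+3TH^{-12}.$$

*Uncovered times.* Let $t>H^{14}$ and $I=[t-H^{14},t]$. Consider four events.

1. There is no reset in $I$. By (8), this has probability at most $e^{-H/2}$.
2. There is a reset in $(t-2\ell,t]$. This has probability at most $4\ell H^{-13}$.
3. Some time in $I$ has $\|w\|>\lambda$ or $\|x\|>e^{\lambda^2}$. This is negligible, by Lemma 5(a) and Markov's inequality.
4. The cycle from some good start in $I$ fails. This is negligible by Lemma 8.

Suppose none of these occurs. By Lemma 5(b), the last reset in $I$ produces a good start no later than $t$. Successive cycles then succeed without interruption until one covers $t$. Thus $t$ is uncovered with probability at most $H^{-12}$. Cauchy–Schwarz and Lemma 5(a) give
$$\mathbb E\big[\|v_t\|_\Psi^2\mathbf 1_{\{t\text{ uncovered}\}}\big]\le CH^4H^{-6}=CH^{-2}.$$

By Lemma 1,
$$\Delta(\pi,\theta)\le\beta_H\Big(\frac1{(1-4\delta)H}+3H^{-12}\Big)+CH^{-2}.$$
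Finally, $\log(1/q(\theta))=\min\{\imath_H(\theta),\frac{nm}2\log H\}$, so $\beta_H\le C\log H$. Running the construction with a sufficiently small multiple of $\delta$ proves (1). ∎

### E. Proof of Lemma 3

Enlarge $X$ to a finite union of closed balls in $U$. We use three standard facts.

1. A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map [28, Thm. 0.1].
2. The fibers of an analytic map restricted to a compact subanalytic set have a uniformly bounded number of connected components [28, Thm. 3.14].
3. If $f\not\equiv0$ is analytic on $U$, then $\log|f|$ is locally integrable. This follows from Weierstrass preparation.

The set $F(X)$ is compact and subanalytic, of dimension at most $k$. By fact 1, it meets at most $CH^{k/2}$ grid cubes of side $H^{-1/2}$. This proves the upper bound in (a).

For the lower bounds, let $1\le k'\le k$. Choose a $k'\times k'$ minor of the Jacobian of $F$ that is not identically zero. Let $\Phi:U\to\mathbb R^d$ consist of the corresponding $k'$ components of $F$, together with the $d-k'$ coordinates of $\eta$ not used in the minor. Its Jacobian determinant $J_\Phi$ is not identically zero, so it vanishes only on a null set.

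By fact 2, every point has at most $N$ preimages in $X$ with $J_\Phi\ne0$, for some fixed $N$. The change of variables formula and fact 3 bound the differential entropy $\mathsf h$:
$$\mathsf h(\Phi(\eta))\ge\mathsf h(\eta)+\mathbb E\log|J_\Phi(\eta)|-\log N\ge-C.$$
A distribution on a box has differential entropy at most the logarithm of its volume. Rounding the coordinates of $\Phi(\eta)$ with meshes $\varepsilon_1,\dots,\varepsilon_d$ therefore gives Shannon entropy at least $\sum_i\log(1/\varepsilon_i)-C$.

For (a), the case $k=0$ is trivial. Otherwise take $k'=k$ and all meshes equal to $H^{-1/2}$. Subtract the entropy of the $d-k$ rounded coordinates of $\eta$, which is at most $\frac{d-k}2\log H+C$.

For (b), take $k'=1$, with mesh $(MH)^{-1/2}$ for the component of $F$ and mesh $H^{-1/2}$ for the other coordinates. Then
$$\operatorname{Ent}([F(\eta)]_{MH},[\eta]_H)\ge\tfrac12\log M+\tfrac d2\log H-C.$$
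Subtracting $\operatorname{Ent}([\eta]_H)\le\frac d2\log H+C$ completes the proof. ∎
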